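\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\setlist[enumerate,1]{label=(\roman*),leftmargin=*}

\begin{document}

\title{Envy-freeness and Equitability with Monetary Transfers\\ Beyond Superadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz showed that under superadditive valuations, any allocation of indivisible items among $n$ agents can be turned into an envy-free and equitable outcome with balanced payments and no loss of welfare. We extend this theorem to valuations of \emph{defect} at most $\kappa$, a condition that ranges, for non-negative valuations, from superadditivity ($\kappa=0$) to mere monotonicity ($\kappa=1$). For non-negative valuations and each fixed $\kappa\in(0,1)$, the worst-case factor of welfare lost is
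\[
\Theta\Big(\exp\Big(\sqrt{2\ln\tfrac{1}{1-\kappa}\,\ln n}\Big)\Big/\sqrt{\ln n}\Big),
\]
which grows more slowly than any power of $n$. For non-positive valuations and each fixed $\kappa>0$, the worst-case factor by which cost increases is $\Theta(n^{\log_2(1+\kappa/2)})$. The upper bounds are achieved from any given allocation with $O(n^2)$ value queries. The lower bounds apply to all envy-free and equitable outcomes.
\end{abstract}

\maketitle
\sloppy

\section{Introduction}

A division of indivisible items is envy-free if nobody prefers another agent's share, and equitable if all agents end up with the same utility. Money makes the two goals compatible, but possibly at a cost in social welfare. Aziz~\cite{Aziz} proved that there is no such cost when valuations are superadditive. From any allocation, one can then compute an envy-free and equitable outcome with balanced payments and at least the same welfare.

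Superadditivity excludes all diminishing returns, and the conclusion is fragile without it. For monotone valuations the welfare can drop by a factor of $n$, and we show that it can drop by a factor of $\Omega(n)$ even if each valuation is within one percent of an additive one. How much welfare can be kept when superadditivity fails?

\paragraph{Contributions}
We say that a valuation has \emph{defect at most $\kappa$} if joining two disjoint bundles destroys at most $\kappa$ times the smaller of their absolute values. Defect $0$ is superadditivity. Every monotone non-negative valuation has defect at most $1$, and a monotone submodular valuation of curvature $\kappa$ has defect at most $\kappa$. We keep the requirements of Aziz's theorem: all items are allocated, both fairness properties hold exactly, and payments are balanced.

We first treat valuations of any sign with $\kappa\le1$. Theorem~\ref{th:any} gives a welfare guarantee whose case $\kappa=0$ is the theorem of Aziz. It needs $O(n^2)$ value queries, which for $\kappa=0$ is optimal among deterministic algorithms.

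Our main result, Theorem~\ref{th:goods}, concerns non-negative valuations. Repeatedly merging bundles, which suffices under superadditivity, can lose a power of $n$ here. We give a different algorithm that loses only a factor $O(e^{\sqrt{2g\ln n}}/\sqrt{\ln n})$ for each fixed $\kappa\in(0,1)$, where $g=\ln\frac1{1-\kappa}$.

Finally, we prove lower bounds. For each fixed $\kappa\in(0,1)$, the factor above is optimal up to a constant, even for submodular valuations. For non-negative valuations, a constant fraction of the optimal welfare can be guaranteed if and only if $\kappa=O(\log\log n/\log n)$. For non-positive valuations and each fixed $\kappa>0$, merging is optimal up to a constant, and the cost of fairness is a factor $\Theta(n^{\log_2(1+\kappa/2)})$.

\section{Related Work}

The closest work is that of Aziz~\cite{Aziz}. We use the same payment rule, which goes back to Knaster~\cite{Knaster}, and our first algorithm is a variant of his merging procedure. The arXiv version of~\cite{Aziz} bounds that procedure by $O(n^4)$ oracle calls. The conference version also computes approximately envy-free outcomes for general valuations. Wang and Wei~\cite{WW} characterized, without assuming superadditivity, the allocations that payments can make both envy-free and equitable. They bounded the necessary subsidy and obtained optimal welfare for additive and matroid rank valuations. Hosseini et al.~\cite{HPXZ} combine relaxations of the two properties without money. For outcomes that satisfy both properties exactly, we know of no earlier welfare guarantee better than the trivial $1/n$ for submodular valuations of a given positive curvature.

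Envy-freeness alone costs no welfare, since it suffices to reassign the bundles optimally~\cite{HRS,HS}. Work on that problem has therefore concentrated on the size of the payments~\cite{BDNSV,LMS,DS} and its trade-off with welfare~\cite{NSV}. In markets, Feldman and Lucier~\cite{FL} showed that with superadditive buyers, an efficient allocation is supported by pricing each bundle at its owner's value. Dobzinski et al.~\cite{DFTW} bound the welfare of market-clearing bundle prices for other valuations, without requiring equal utilities.

Curvature was introduced by Conforti and Cornu\'ejols~\cite{CC} and extended to non-submodular functions by Bian et al.~\cite{BBKT}. The defect is a relaxation of these notions, and a related superadditivity ratio appears in~\cite{BZC}. Roughgarden et al.~\cite{RTV} asked, in a different setting, whether welfare guarantees survive small perturbations of the valuations. We measure losses by the price of fairness, as in~\cite{CKKK}.

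\section{Setup}

Let $N=\{1,\dots,n\}$ be the agents, with $n\ge2$, and let $T$ be a finite set of items. Agent $i$ has a valuation $v_i:2^T\to\mathbb R$ with $v_i(\emptyset)=0$. A \emph{value query} returns $v_i(S)$ for a chosen $i$ and $S$. We speak of \emph{goods} if all valuations are non-negative and of \emph{chores} if all are non-positive.

An \emph{allocation} $X=(X_1,\dots,X_n)$ partitions all of $T$ into possibly empty bundles. Its welfare is $SW(X)=\sum_i v_i(X_i)$, and for chores its \emph{cost} is $-SW(X)$. In an \emph{outcome} $(X,p)$, agent $i$ pays $p_i\in\mathbb R$. The payments are \emph{balanced} if they sum to zero. The outcome is \emph{envy-free} if $v_i(X_i)-p_i\ge v_i(X_j)-p_j$ for all $i,j$, and \emph{equitable} if $v_i(X_i)-p_i$ does not depend on $i$. Following~\cite{Aziz}, we call $X$ \emph{EFEQ-convertible} if some $p$ gives both properties.

A valuation $v$ has \emph{defect at most $\kappa\ge0$} if, for all disjoint $A,B\subseteq T$,
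\begin{equation}\label{eq:defect}
v(A\cup B)\ge v(A)+v(B)-\kappa\min\{|v(A)|,|v(B)|\}.
\end{equation}
For goods and $\kappa\le1$ we write $\alpha=1-\kappa$. The condition is then equivalent to
\begin{equation}\label{eq:alpha}
v(A\cup B)\ge v(A)+\alpha\,v(B)\qquad\text{for all disjoint }A,B,
\end{equation}
which for $\kappa=1$ is monotonicity. A monotone submodular $v$ has \emph{curvature} at most $\kappa$ if every marginal value of every item $t$ is at least $\alpha v(\{t\})$. This implies \eqref{eq:alpha}, because $\sum_{t\in B}v(\{t\})\ge v(B)$. Since \eqref{eq:alpha} is preserved under sums, it still holds after adding any non-negative superadditive valuation to $v$.

The \emph{top value} of a bundle $S$ is $f(S)=\max_i v_i(S)$. The \emph{claimant} $\tau(S)$ is the agent of smallest index who attains this maximum. Both can be found with $n$ queries.

\section{Conditions for fairness beyond superadditivity}

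The following characterization is due to Wang and Wei~\cite[Theorem~2]{WW} and extends that of Aziz. We include the short proof.

\begin{lemma}\label{lem:pay}
For arbitrary valuations, $X$ is EFEQ-convertible if and only if $v_i(X_i)=f(X_i)$ for all $i$. In that case, for every real $u$, the payments $p_i=v_i(X_i)-u$ give an envy-free and equitable outcome.
\end{lemma}
\begin{proof}
The outcome is equitable with common utility $u$ exactly when $p_i=v_i(X_i)-u$ for all $i$. Agent $j$ then values the share of $i$ at $v_j(X_i)-v_i(X_i)+u$. This is at most $u$ exactly when $v_j(X_i)\le v_i(X_i)$.
\end{proof}

The choice $u=SW(X)/n$ gives the balanced Knaster payments. The choice $u=\max_i v_i(X_i)$ gives $p_i\le0$ for all $i$. Hence Theorems~\ref{th:any} and~\ref{th:goods} below also hold with subsidies in place of balanced payments.

One might try to measure the failure of superadditivity by the pointwise distance to a superadditive valuation. The next example shows that any fixed positive distance already permits a linear loss.

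\begin{example}\label{ex:pointwise}
Fix $M\ge2$ and take items $z,t_1,\dots,t_n$. If $z\notin S$, let $v_i(S)=2-i/n$ when $t_i\in S$, and $v_i(S)=0$ otherwise. If $z\in S$, let $v_i(S)=M+i/n$ when $t_1,\dots,t_{i-1}\in S$, and $v_i(S)=M$ otherwise. Each $v_i$ is monotone. It is within a factor $1+2/M$ of the additive valuation with value $M$ for $z$, value $2-i/n$ for $t_i$, and value $0$ for the other items.

Suppose the bundle containing $z$ is not $T$, and let $t_j$ be the first item missing from it. Then $j$ is the only agent attaining the top value of that bundle. She is also the only agent attaining the top value of the bundle containing $t_j$. By Lemma~\ref{lem:pay}, an EFEQ-convertible allocation must therefore keep $T$ in one piece. Its welfare is $M+1$, while the optimum is at least $n$.\qed
\end{example}

\section{An algorithm for valuations of any sign}

The procedure of Aziz merges two bundles whenever this raises welfare. Without superadditivity it can stop before the condition of Lemma~\ref{lem:pay} holds. Algorithm~\ref{alg:merge} instead merges bundles that have the same claimant, even if welfare falls.

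\begin{algorithm}[ht]
\caption{Merging}\label{alg:merge}
\begin{algorithmic}[1]
\REQUIRE Allocation $Y$
\ENSURE EFEQ-convertible allocation $X$
\STATE $\mathcal P\leftarrow\{Y_i:Y_i\ne\emptyset\}$
\WHILE{distinct $A,B\in\mathcal P$ satisfy $\tau(A)=\tau(B)$}
\STATE replace $A$ and $B$ by $A\cup B$
\ENDWHILE
\RETURN the allocation $X$ that gives each $B\in\mathcal P$ to $\tau(B)$
\end{algorithmic}
\end{algorithm}

We control the accumulated loss with an elementary inequality.

\begin{lemma}\label{lem:norm}
Let $a\ge b\ge0$. If $q\ge1$, then $(a^q+b^q)^{1/q}\le a+(2^{1/q}-1)b$. If $0<q\le1$, the reverse inequality holds.
\end{lemma}
\begin{proof}
By homogeneity assume $a=1$. The function $b\mapsto(1+b^q)^{1/q}$ has derivative $(1+b^{-q})^{(1-q)/q}$, so it is convex for $q\ge1$ and concave for $q\le1$. Compare it with its chord over $[0,1]$.
\end{proof}

\begin{theorem}\label{th:any}
Suppose all valuations have defect at most $\kappa$. Given an allocation $Y$, an envy-free and equitable outcome $(X,p)$ with balanced payments can be computed in polynomial time with $O(n^2)$ value queries, such that:
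\begin{enumerate}
\item for valuations of any sign and $\kappa\le1$,
\[SW(X)\ge SW(Y)-\big(n^{\log_2(1+\kappa/2)}-1\big)\sum_i|v_i(Y_i)|;\]
\item for chores and any $\kappa$, the cost of $X$ is at most $n^{\log_2(1+\kappa/2)}$ times the cost of $Y$;
\item for goods and $\kappa\le1$, $SW(X)\ge n^{\log_2(1-\kappa/2)}\,SW(Y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Algorithm~\ref{alg:merge} evaluates at most $2n-1$ bundles. By Lemma~\ref{lem:pay}, its output is envy-free and equitable with the Knaster payments.

Put $a\oplus b=a+b-\kappa\min\{|a|,|b|\}$. This operation is non-decreasing in each argument on $\mathbb R^2$ when $\kappa\le1$, and on $(-\infty,0]^2$ for every $\kappa$. Set $w(Y_i)=v_i(Y_i)$, and set $w(A\cup B)=w(A)\oplus w(B)$ whenever $A$ and $B$ are merged. Then $f\ge w$ on all bundles that occur. This holds initially, and if $A$ and $B$ have the same claimant $i$, then by induction
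\[f(A\cup B)\ge v_i(A\cup B)\ge f(A)\oplus f(B)\ge w(A)\oplus w(B).\]
Hence $SW(X)\ge\sum_{B\in\mathcal P}w(B)$ for the final family $\mathcal P$.

For (i) and (ii), define $q\le1$ by $2^{1/q}=2+\kappa$. Let $V=\sum_i|v_i(Y_i)|$ and $\nu(B)=(\sum_{i:Y_i\subseteq B}|v_i(Y_i)|^q)^{1/q}$. By Lemma~\ref{lem:norm}, each merge satisfies
\[\nu(A\cup B)\ge\nu(A)+\nu(B)+\kappa\min\{\nu(A),\nu(B)\}.\]
It follows by induction that $|w|\le\nu$, and then that $\sum_{B\in\mathcal P}(w(B)+\nu(B))$ never decreases. This sum starts at $SW(Y)+V$. The power mean inequality, applied to each bundle, gives $\sum_{B\in\mathcal P}\nu(B)\le n^{1/q-1}V$. Therefore $SW(X)\ge SW(Y)+V-n^{1/q-1}V$. Since $1/q-1=\log_2(1+\kappa/2)$, this proves (i). It also proves (ii), where $V=-SW(Y)$.

For (iii) with $\kappa<1$, define $q\ge1$ by $2^{1/q}=2-\kappa$. All values of $w$ are non-negative, and by Lemma~\ref{lem:norm} the sum $\sum_{B\in\mathcal P}w(B)^q$ never decreases. Thus
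\[SW(X)\ge\Big(\sum_{B\in\mathcal P}w(B)^q\Big)^{1/q}\ge\Big(\sum_i v_i(Y_i)^q\Big)^{1/q}\ge n^{1/q-1}SW(Y).\]
For $\kappa=1$, the operation $\oplus$ is the maximum on non-negative numbers, so $SW(X)\ge\max_i v_i(Y_i)\ge SW(Y)/n$.
\end{proof}

For $\kappa=0$, part (i) reads $SW(X)\ge SW(Y)$, which is the theorem of Aziz. In that case the order of the number of queries cannot be reduced.

\begin{proposition}
A deterministic algorithm that always returns an EFEQ-convertible $X$ with $SW(X)\ge SW(Y)$ needs at least $n(n-1)$ value queries in the worst case, even for additive goods.
\end{proposition}
\begin{proof}
Take items $t_1,\dots,t_n$, where agent $i$ values $t_i$ at $3$ and each other item at $2$. Let $Y_i=\{t_i\}$. The algorithm must return $Y$. If it asks some agent $i$ at most $n-2$ queries, then some non-zero additive function $\delta$ vanishes on those sets and on $\{t_i\}$. Scale $\delta$ so that all its item values lie in $[-2,2]$ and $\delta(\{t_j\})=2$ for some $j$. Replacing $v_i$ by $v_i+\delta$ does not change the run. But now $i$ values $t_j$ at $4$, so $Y$ is not EFEQ-convertible.
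\end{proof}

\section{An algorithm with subpolynomial loss for goods}

In this section the items are goods and $\alpha=1-\kappa\in(0,1]$. We first observe that merging can really lose a power of $n$.

\begin{example}\label{ex:tree}
Let $\kappa\in(0,1)$ and $2-\kappa<\theta<2$. The agents are the nodes of a complete binary tree of height $d$, and there is one item at each leaf. Let $T_x$ be the set of items in the subtree of $x$. An agent $x$ of height $h$ values $S$ at $(2-\kappa)\theta^{h-1}$ if $T_x\subseteq S$, at $\theta^{h-1}$ if $T_y\subseteq S$ for exactly one child $y$ of $x$, and at $0$ otherwise. These valuations satisfy \eqref{eq:alpha}. Let $Y$ give each leaf agent her own item. For every non-root $y$, the claimant of $T_y$ is the parent of $y$. So Algorithm~\ref{alg:merge} merges siblings until only $T$ is left, and it keeps a fraction $(\theta/2)^d$ of the welfare.\qed
\end{example}

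Algorithm~\ref{alg:reserve} avoids this by letting an agent put one bundle in reserve before the others are merged. If she claims few bundles, her reserve captures a good share of their value. If she claims many, their union is much more valuable than each part, and this cannot happen often to the same items. A final phase places the items that are in nobody's reserve. The algorithm does not need to know $\kappa$.

\begin{algorithm}[ht]
\caption{Merging with reserves}\label{alg:reserve}
\begin{algorithmic}[1]
\REQUIRE Allocation $Y$ of goods
\ENSURE EFEQ-convertible allocation $X$
\STATE $\mathcal P\leftarrow\{Y_i:v_i(Y_i)>0\}$, and $R_i\leftarrow\emptyset$ for all $i$
\WHILE{$\mathcal P\ne\emptyset$}
\STATE choose $B\in\mathcal P$ with smallest $f(B)$, and let $i\leftarrow\tau(B)$
\STATE $\mathcal G\leftarrow\{C\in\mathcal P:\tau(C)=i,\ f(C)\le2f(B)\}$
\STATE $\mathcal P\leftarrow\mathcal P\setminus\mathcal G$;\quad $R_i\leftarrow B$;\quad $U\leftarrow\bigcup_{C\in\mathcal G\setminus\{B\}}C$
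\STATE if $f(U)>2f(B)$, add $U$ to $\mathcal P$
\ENDWHILE
\STATE $X_i\leftarrow R_i$ for all $i$, and $Z\leftarrow T\setminus\bigcup_iR_i$
\WHILE{$X_{\tau(Z)}\ne\emptyset$}
\STATE $j\leftarrow\tau(Z)$;\quad $Z\leftarrow Z\cup X_j$;\quad $X_j\leftarrow\emptyset$
\ENDWHILE
\STATE $X_{\tau(Z)}\leftarrow Z$
\RETURN $X$
\end{algorithmic}
\end{algorithm}

We call $\mathcal P$ the \emph{pool} and an iteration of the first loop a \emph{round}. Let $\mu_r$ be the value $f(B)$ in round $r$, and let $\sigma=\sum_r\mu_r$.

\begin{lemma}\label{lem:output}
Algorithm~\ref{alg:reserve} runs in polynomial time with $O(n^2)$ value queries. Under \eqref{eq:alpha}, it returns an EFEQ-convertible allocation $X$ with $SW(X)\ge\alpha\sigma/2$.
\end{lemma}
\begin{proof}
Each round shrinks the pool, since $U$ is not added when $|\mathcal G|=1$. Each iteration of the second loop empties a bundle. So both loops have at most $n$ iterations, and $O(n)$ bundles are evaluated. The reserves and the bundles in the pool are always pairwise disjoint, so $X$ is an allocation. Every non-empty bundle of $X$ goes to its claimant, and Lemma~\ref{lem:pay} applies.

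The sequence $\mu_r$ is non-decreasing. After a round $r$ of agent $i$, every bundle that she claims in the pool has top value above $2\mu_r$. The same is true of every bundle added later. Her successive reserves therefore more than double in value, so the final reserves satisfy $\sum_i v_i(R_i)\ge\sigma/2$.

In the second loop, \eqref{eq:alpha} gives $f(Z\cup X_j)\ge v_j(Z\cup X_j)\ge f(Z)+\alpha v_j(X_j)$. Hence $f(Z)+\alpha\sum_i v_i(X_i)$ never decreases during that loop. It starts at no less than $\alpha\sigma/2$, and it ends at no more than the welfare of the output.
\end{proof}

The guarantee is expressed through the integer
\begin{equation}\label{eq:L}
L=L(n,\kappa)=\min\big\{\ell\in\mathbb Z_{\ge1}:\ \ell^{\ell}\,\alpha^{-\ell(\ell-1)/2}\ge n\big\}.
\end{equation}

\begin{lemma}\label{lem:sigma}
Under \eqref{eq:alpha}, $\sigma\ge\alpha^L\,SW(Y)/12$.
\end{lemma}
\begin{proof}
Let $W=SW(Y)$. We may assume that $W>0$ and $\sigma\le W/4$. A bundle $C$ that enters the pool is removed in exactly one round $r$, and then
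\begin{equation}\label{eq:cap}
f(C)\le2\mu_r\le W/2.
\end{equation}
For round $r$, let $F_r=\sum_{C\in\mathcal G}f(C)$ and $u_r=f(U)$. All bundles of $\mathcal G$ have the same claimant, so repeated use of \eqref{eq:alpha} gives
\begin{equation}\label{eq:union}
u_r\ge\alpha(F_r-\mu_r).
\end{equation}
Call $r$ \emph{productive} if $U$ is added to the pool. In that case let $r^+$ be the round that removes $U$.

We define weights $y_r>0$, going backwards from the last round. If $r$ is not productive, let $y_r=\alpha$. Then $u_r\le2\mu_r$, and \eqref{eq:union} gives $F_ry_r\le3\mu_r$. If $r$ is productive, let
\[\pi_r=\frac{2\mu_r}{2\mu_r+u_r/\alpha},\qquad y_r=\pi_r+(1-\pi_r)\,\alpha\,y_{r^+}.\]
By \eqref{eq:union} we have $F_r\le2\mu_r+u_r/\alpha$, and so $F_ry_r\le2\mu_r+u_ry_{r^+}$.

Sum these inequalities over all rounds. For each productive $r$, the term $u_ry_{r^+}$ on the right also occurs on the left, as part of $F_{r^+}y_{r^+}$. After cancelling these terms we obtain
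\begin{equation}\label{eq:telescope}
\sum_j f(Y_j)\,y_{r(j)}\le3\sigma,
\end{equation}
where $Y_j$ ranges over the initial pool and $r(j)$ is the round that removes $Y_j$.

We claim that $y_{r(j)}\ge\alpha^L/2$ whenever $f(Y_j)\ge W/(2n)$. Let $r_0=r(j)$ and $r_{h+1}=r_h^+$, and let $r_d$ be the first round of this sequence that is not productive. For $h\le d$ put $Q_h=\prod_{\ell<h}(1-\pi_{r_\ell})$, so that $Q_0=1$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
y_{r_0}=\sum_{h<d}\alpha^h(Q_h-Q_{h+1})+\alpha^{d+1}Q_d.
\end{equation}
If $d<L$, this is an average of numbers that are all at least $\alpha^L$. If $d\ge L$ and $Q_L\le1/2$, the terms with $h<L$ sum to at least $\alpha^{L-1}/2$.

It remains to consider $d\ge L$ and $Q_L>1/2$. Let $x_0=f(Y_j)$ and $x_{h+1}=u_{r_h}$ for $h<L$. Thus $x_h$ is the top value of a bundle removed in round $r_h$. By \eqref{eq:cap}, we have $x_h\le2\mu_{r_h}$ and $x_0/x_L\ge1/n$. For $h<L$,
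\[Q_h-Q_{h+1}=Q_{h+1}\frac{\pi_{r_h}}{1-\pi_{r_h}}=Q_{h+1}\frac{2\alpha\mu_{r_h}}{u_{r_h}}\ge\frac{\alpha\,x_h}{2x_{h+1}}.\]
By \eqref{eq:unroll} and the inequality of arithmetic and geometric means,
\[y_{r_0}\ge\frac12\sum_{h=0}^{L-1}\alpha^{h+1}\frac{x_h}{x_{h+1}}\ge\frac L2\,\alpha^{(L+1)/2}\Big(\frac{x_0}{x_L}\Big)^{1/L}\ge\frac L2\,\alpha^{(L+1)/2}n^{-1/L}.\]
Definition \eqref{eq:L} gives $Ln^{-1/L}\ge\alpha^{(L-1)/2}$, which proves the claim.

The initial pool has total top value at least $W$. The bundles with $f(Y_j)<W/(2n)$ contribute at most $W/2$ to this total. Hence \eqref{eq:telescope} gives $3\sigma\ge(W/2)(\alpha^L/2)$.
\end{proof}

Together, the two lemmas give our main result.

\begin{theorem}\label{th:goods}
Suppose all valuations are non-negative with defect at most $\kappa<1$, and let $L$ be as in \eqref{eq:L}. Given an allocation $Y$, an outcome $(X,p)$ can be computed in polynomial time with $O(n^2)$ value queries, such that:
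\begin{enumerate}
\item $(X,p)$ is envy-free and equitable;
\item $SW(X)\ge\max\big\{n^{\log_2(1-\kappa/2)},\ \tfrac1{24}(1-\kappa)^{L+1}\big\}\cdot SW(Y)$;
\item the payments are balanced.
\end{enumerate}
\end{theorem}
\begin{proof}
Run both algorithms, keep the allocation of larger welfare, and use the Knaster payments. Apply Theorem~\ref{th:any}(iii) and Lemmas~\ref{lem:pay}, \ref{lem:output} and~\ref{lem:sigma}.
\end{proof}

\section{Minimal welfare loss required for fairness}

We now bound the welfare of all EFEQ-convertible allocations, regardless of how they are computed. For goods we build a hierarchy of agents. Each agent is outbid on large bundles by an agent one or two levels above her.

\begin{lemma}\label{lem:lower}
Let $\kappa\in(0,1)$ and suppose $L=L(n,\kappa)\ge8$. There is an instance with $n$ monotone submodular valuations of curvature at most $\kappa$, and an allocation $Y$ of positive welfare, such that every EFEQ-convertible $X$ has $SW(X)\le402\,\alpha^{L-5}SW(Y)$.
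\end{lemma}
\begin{proof}
Let $k=L-4\ge4$. Put $s_0=a_0=1$, and for $0\le h<2k$ define
\[b_h=\big\lfloor\sqrt k\,\alpha^{-(2k+3-h)/4}\big\rfloor,\qquad s_{h+1}=b_hs_h,\qquad a_{h+1}=\sqrt\alpha\Big(1+\frac{\kappa}{\alpha b_h}\Big)a_h.\]
Since $\sqrt k\ge2$, we have $b_h\ge2$ and
\begin{equation}\label{eq:b}
b_h\ge\tfrac23\sqrt k\,\alpha^{-(2k+3-h)/4}.
\end{equation}
It follows that
\[\sum_{h<2k}\frac{\kappa}{\alpha b_h}\le\frac34\,\kappa\sum_{j\ge0}\alpha^{j/4}=\frac34\cdot\frac{1-\alpha}{1-\alpha^{1/4}}\le3,\]
and therefore
\begin{equation}\label{eq:a}
a_h\le e^3\alpha^{h/2}\qquad(0\le h\le2k).
\end{equation}

There are $m=s_{2k}$ items, arranged on a line. Put $s_{2k+1}=s_{2k+2}=m$. The \emph{$h$-blocks} are the $m/s_h$ consecutive intervals of length $s_h$ that partition the line. Blocks are nested. For each $0\le h\le2k$ and each $(h+2)$-block $D$, there is an agent of \emph{level} $h$ with valuation
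\[v(S)=a_h\big(\alpha\,|S\cap D|+\kappa\min\{|S\cap D|,s_h\}\big).\]
She values the first $s_h$ items from $D$ at $a_h$ each, and further items from $D$ at $\alpha a_h$ each. So $v$ is monotone and submodular, with curvature at most $\kappa$. Each item also has an additive \emph{base agent}, who values that item at $1/2$ and the others at $0$. Let $Y$ give each item to its base agent, so that $SW(Y)=m/2$.

The number of agents so far is at most $m+\sum_{h\ge0}m/2^{h+2}+2\le2m$. By the definition of $b_h$ and the minimality of $L=k+4$,
\[2m\le2k^k\alpha^{-k(2k+7)/4}\le(k+3)^{k+3}\alpha^{-(k+3)(k+2)/2}<n.\]
Add agents with the zero valuation until there are $n$.

Let $X$ be EFEQ-convertible. By Lemma~\ref{lem:pay}, nobody values a bundle more than its owner does. Base agents get value $0$, because each non-empty bundle is worth at least $1$ to some agent of level $0$.

Consider an agent of level $h\le2k-2$ with block $D$. Suppose she holds $x$ items of $D$ and has value $V$. We show that $V\le2a_hs_h$. This is clear if $x\le s_h$, so assume $x>s_h$, in which case $V=a_h(\alpha x+\kappa s_h)$. There are agents of levels $h+1$ and $h+2$ whose blocks contain $D$. Since $x\le s_{h+2}$, the agent of level $h+2$ values the bundle at no less than $a_{h+2}x$. Thus
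\[a_h(\alpha x+\kappa s_h)=V\ge a_{h+2}x\ge a_h(\alpha+\kappa/b_h)\,x,\]
which forces $x\le s_{h+1}$. The agent of level $h+1$ then values the bundle at no less than $a_{h+1}x$, so $V\ge\sqrt\alpha\,a_hx$. Consequently $V\le\sqrt\alpha\,V+\kappa a_hs_h$, and $V\le(1+\sqrt\alpha)a_hs_h\le2a_hs_h$.

By \eqref{eq:b} and \eqref{eq:a}, the agents of a level $h\le2k-2$ together get at most
\[\frac{m}{s_{h+2}}\cdot2a_hs_h=\frac{2a_hm}{b_hb_{h+1}}\le2e^3\alpha^{h/2}m\cdot\frac{9}{4k}\,\alpha^{k+5/4-h/2}\le\frac{9e^3}{2k}\,\alpha^km.\]
The two agents of levels $2k-1$ and $2k$ get at most $e^3\alpha^{k-1/2}$ per item. Summing over all levels gives $SW(X)\le10e^3\alpha^{k-1}m=20e^3\alpha^{L-5}SW(Y)$, and $20e^3<402$.
\end{proof}

Let $P(n,\kappa)$ be the \emph{price of fairness for goods}. This is the supremum of the ratio between the optimal welfare and the best welfare of an EFEQ-convertible allocation. The supremum is over instances with $n$ non-negative valuations of defect at most $\kappa$ and positive optimal welfare.

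Theorem~\ref{th:any} gives $P(n,0)=1$ and $P(n,1)\le n$. In fact $P(n,1)=n$. To see this, take $n$ items, let agent $1$ value every non-empty bundle at $1+\varepsilon$, and let the others value it at $1$. By Lemma~\ref{lem:pay}, agent $1$ must get everything. The next theorem covers the range between these extremes.

\begin{theorem}\label{th:price}
For all $n\ge2$ and $\kappa\in[0,1)$,
\[\tfrac1{402}\,(1-\kappa)^{-(L-7)}\le P(n,\kappa)\le24\,(1-\kappa)^{-(L+1)}.\]
The lower bound holds even for monotone submodular valuations of curvature at most $\kappa$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{th:goods} to an optimal $Y$. The lower bound is less than $1$, and hence trivial, if $\kappa=0$ or $L\le7$. Otherwise it follows from Lemma~\ref{lem:lower}.
\end{proof}

\begin{corollary}\label{cor:price}
\leavevmode
\begin{enumerate}
\item Fix $\kappa\in(0,1)$ and let $g=\ln\frac1{1-\kappa}$. Then $P(n,\kappa)=\Theta\big(e^{\sqrt{2g\ln n}}/\sqrt{\ln n}\big)$, with constants depending only on $\kappa$.
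\item For a sequence $\kappa_n\in[0,1]$, the price $P(n,\kappa_n)$ is bounded if and only if $\kappa_n=O(\log\log n/\log n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Theorem~\ref{th:price} gives $P(n,\kappa)=\Theta(e^{gL})$. Let $\phi(\ell)=\ell\ln\ell+g\ell(\ell-1)/2$. Then $\phi(L-1)<\ln n\le\phi(L)$ and $\phi(L)-\phi(L-1)=O(L)$. Hence $2g\ln n=(gL+\ln L)^2+O(L)$. It follows that $L=\Theta(\sqrt{\ln n})$ and $gL=\sqrt{2g\ln n}-\ln L+O(1)$.

(ii) Since $P$ is non-decreasing in $\kappa$ and at most $n$, it suffices to treat sequences with $\kappa_n\le1/2$. For $\kappa\le1/2$ we have $\kappa\le g\le2\kappa$, and $P(n,\kappa)=\Theta(e^{gL})$ with absolute constants. So the price is bounded exactly when $\kappa_nL$ is bounded. Let $L_0=\Theta(\log n/\log\log n)$ be the least positive integer $\ell$ with $\ell^\ell\ge n$. Definition \eqref{eq:L} gives $L\le L_0$ and $(Le^{gL/2})^L\ge n$, and the latter implies $L_0\le\lceil Le^{gL/2}\rceil$. Hence $\kappa_nL$ is bounded exactly when $\kappa_nL_0$ is bounded.
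\end{proof}

For chores, a polynomial loss is unavoidable. For each fixed $\kappa$, the bound of Theorem~\ref{th:any}(ii) is optimal up to a constant factor.

\begin{theorem}\label{th:chores}
For all $\kappa>0$ and $n\ge3$, there is an instance of chores with $n$ agents, defect at most $\kappa$ and positive optimal cost, in which every EFEQ-convertible allocation costs at least $(1+\kappa/2)^{-2}\,n^{\log_2(1+\kappa/2)}$ times the optimum.
\end{theorem}
\begin{proof}
Let $d=\lfloor\log_2(n+1)\rfloor-1\ge1$, $\lambda=2+\kappa$, $1<\theta<\lambda$ and $M=\lambda^{d+1}$. Take the tree, the items and the sets $T_x$ of Example~\ref{ex:tree}. An agent $x$ of height $h$ has valuation $-c_x$, where for $S\ne\emptyset$,
\[
c_x(S)=\begin{cases}
\theta^{h-1}&\text{if $S\subseteq T_y$ for a child $y$ of $x$,}\\
M&\text{if $S\not\subseteq T_x$,}\\
\lambda\theta^{h-1}&\text{otherwise.}
\end{cases}
\]
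The remaining $n-(2^{d+1}-1)$ agents have cost $M$ for every non-empty bundle. For disjoint non-empty $A$ and $B$, the cost of $A\cup B$ is the larger of the two costs, unless $A$ and $B$ lie under different children of $x$. In that case \eqref{eq:defect} holds with equality. So all defects are at most $\kappa$. Giving each leaf agent her own item costs $2^d\lambda/\theta$.

In an EFEQ-convertible allocation $X$, each bundle is held by an agent for whom it is cheapest. The root's cost is always below $M$. Hence the additional agents hold nothing, and $X_x\subseteq T_x$ for each node $x$. If $x$ is a non-root node of height $h$, her parent has cost $\theta^h<\lambda\theta^{h-1}$ for each non-empty subset of $T_x$. Thus leaf agents hold nothing, and the bundle of every other non-root agent lies under one of her children.

Suppose the root's bundle also lies under one child, which includes the case that it is empty. Walk down from the root, always moving from $x$ to a child $y$ with $T_y\cap X_x=\emptyset$. The item at the end of this walk is held by nobody, a contradiction. The root therefore incurs cost $\lambda\theta^{d-1}$, which is at least $(\theta/2)^d$ times the optimum. Since $d>\log_2n-2$, the claim follows by taking $\theta$ close enough to $\lambda$.
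\end{proof}

\section{Conclusions}

We extended the theorem of Aziz from superadditive valuations to valuations of bounded defect. Table~\ref{tab:summary} collects the resulting prices of fairness. For a fixed defect below $1$, the loss is subpolynomial for goods, whereas any fixed positive defect forces a polynomial loss for chores.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Valuations&Defect&Worst-case factor lost\\
\midrule
any sign&$\kappa=0$&no loss~\cite{Aziz}\\
goods&$\kappa=O(\log\log n/\log n)$&$\Theta(1)$\\
goods&fixed $\kappa\in(0,1)$&$\Theta\big(e^{\sqrt{2g\ln n}}/\sqrt{\ln n}\big)$\\
goods&$\kappa=1$ (all monotone)&$n$\\
chores&fixed $\kappa>0$&$\Theta\big(n^{\log_2(1+\kappa/2)}\big)$\\
\bottomrule
\end{tabular}
\caption{The price of envy-freeness and equitability with transfers, where $g=\ln\frac1{1-\kappa}$.}
\label{tab:summary}
\end{table}

The two bounds in Theorem~\ref{th:price} differ by a factor $O((1-\kappa)^{-8})$, so they do not determine the price up to a constant when $\kappa$ tends to $1$ with $n$. Closing this gap is left open, as is the trade-off between welfare and the size of the payments.

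\end{document}
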